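# Velocity Bursts and Sharp Worst-Case Rates in Hessian-Damped Tikhonov Regularized Dynamics for Convex-Concave Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order primal-dual system of Zhang and Zhang with time scaling $\beta(t)=t^\beta$, Hessian-driven damping $\gamma(t)=\gamma t^q$ and rapidly vanishing Tikhonov regularization. We work in a parameter range where the primal-dual gap is $\mathcal O(1/(t^2\beta(t)))$. Without Hessian-driven damping the velocity is known to be $\mathcal O(1/t)$. We show that the damping can destroy this estimate, and we determine by how much. Over normalized problems in Hilbert spaces with Lipschitz gradients, the worst-case velocity has the exact order $(1+\gamma(t)/\sqrt{\beta(t)})/t$. For the choice $q=\beta+1$ of Zhang and Zhang, and with Lipschitz derivatives up to order $r-1$, the exact order is $(t^2\beta(t))^{1/r}/t$ for $r=2,3,4$. The lower bounds come from an energy cascade. For each large time they are attained in logarithmic dimension, and up to a logarithmic factor in $\mathbb R^4\times\mathbb R^4$. For $q=\beta+1$ and $\beta>1$, a single problem on $\ell^2\times\ell^2$ with Lipschitz gradients and Hessians has unbounded velocity. For $q=\beta+1$ we also recover the rate $\mathcal O(1/t)$ for quadratic problems, and for couplings with closed range, with sharp dependence on the least positive singular value.

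**Keywords** Saddle point problems · Primal-dual dynamical systems · Hessian-driven damping · Tikhonov regularization · Lower bounds

## 1 Introduction

### 1.1 Problem Statement

Hessian-driven damping is the standard device for calming the oscillations of inertial optimization dynamics. Alvarez et al. [1] introduced it for unconstrained minimization. It was later combined with vanishing viscous damping [3], time scaling [2] and Tikhonov regularization [4].

Consider the convex-concave bilinear saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y),\tag{1}$$
under the following assumption.

**(H₀)** $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces, $f$ and $g$ are convex with Lipschitz gradients, $K$ is bounded and linear, and $\mathcal L$ has a saddle point.

Zeng et al. [16] and He et al. [8] developed inertial systems for (1) in which each partial gradient is evaluated at an extrapolated value of the other variable. With viscous damping $\alpha/t$ and no Hessian term, the Lyapunov function that controls the gap also gives the velocity estimate $\|(\dot x,\dot y)\|=\mathcal O(1/t)$; see [7, 17].

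Sun et al. [13] added the time derivative of the extrapolated gradient, with a constant coefficient. Zhang and Zhang [18] let this coefficient vary. Put $z=(x,y)$, $\mathcal L_t=\mathcal L+\frac{\epsilon(t)}2(\|x\|^2-\|y\|^2)$ and
$$G(t):=\big(\nabla_x\mathcal L_t(x,y+\theta t\dot y),\ -\nabla_y\mathcal L_t(x+\theta t\dot x,y)\big).$$
We call $G$ the *extrapolated residual*. The system of [18] is
$$\ddot z(t)+\alpha(t)\dot z(t)+\beta(t)G(t)+\gamma(t)\dot G(t)=0.\tag{2}$$

The principal example in [18] has $\alpha(t)=\alpha/t$, $\beta(t)=t^\beta$ and $\gamma(t)=\gamma t^{\beta+1}$. In finite dimension, with Lipschitz gradients and Hessians and rapidly vanishing $\epsilon$, [18, Theorem 3.3] gives the gap rate $\mathcal O(t^{-\beta-2})$ together with
$$\|\dot z(t)+\gamma(t)G(t)\|=\mathcal O(1/t),\qquad \int_{t_0}^{+\infty}\big(t\|\dot z\|^2+t^{2\beta+3}\|G\|^2\big)\,dt<+\infty.\tag{3}$$
In [18, Remark 3.2], these estimates are interpreted as excluding sudden changes of the velocity.

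The estimates (3) suggest the separate rates $\|\dot z\|=\mathcal O(1/t)$ and $\|G\|=\mathcal O(t^{-\beta-2})$. Neighbouring systems point the same way. The Fast OGDA system of Boţ et al. [5] differentiates the operator but has no extrapolation, and its velocity is $o(1/t)$. The system of Wang and Peypouquet [15] has extrapolation and Hessian terms but does not differentiate the coupling, and its velocity is $\mathcal O(1/t)$.

We show that for (2) both suggested rates fail in the worst case, and we find the correct ones. We know of no earlier lower bound of this kind. The nearest negative result that we know is Ryu's Nesterov trajectory of infinite length [11], whose velocity is still $\mathcal O(1/t)$.

Throughout, the coefficients satisfy the following assumption.

**(H₁)** On $[t_0,+\infty)$, with $t_0\ge1$, we have $\alpha(t)=\alpha/t$, $\beta(t)=t^\beta$ and $\gamma(t)=\gamma t^q$, where $\alpha>1$, $\beta\ge0$, $\gamma>0$, $0\le q\le\beta+1$, and
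$$\gamma(t)+t\dot\gamma(t)<t\beta(t),\qquad \frac1{\alpha-1}<\theta\le\frac1{\beta+2}.$$
The function $\epsilon\ge0$ is $\mathcal C^1$, satisfies $0\le-t\dot\epsilon(t)\le C_\epsilon\,\epsilon(t)$ for some constant $C_\epsilon$, and $\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)\,dt<+\infty$.

Every choice of $\alpha,\beta,\gamma,\theta$ in [18, Theorem 3.3] is covered, with $q=\beta+1$. One may take $\epsilon\equiv0$, or $\epsilon(t)=t^{-k}$ with $k>\beta+2$.

### 1.2 Main Contributions

Let $\mathcal P_r$ be the normalized class of problems whose derivatives up to order $r-1$ are Lipschitz (Definition 2.1). The smoothness assumed in [18] corresponds to $r=3$. Under (H₀) and (H₁) we prove the following.

**(i)** On $\mathcal P_2$, the worst-case velocity during $[T,2T]$ has the exact order $(1+\gamma(T)/\sqrt{\beta(T)})/T$. The estimate $\mathcal O(1/t)$ holds for all these problems if and only if $q\le\beta/2$.

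**(ii)** For $q=\beta+1$, the worst cases during $[T,2T]$ are as follows, where $p=\beta+2$.

| Class of $f,g$ | Velocity | Extrapolated residual |
|---|---|---|
| $\mathcal P_2$ (Lipschitz gradients) | $\Theta(T^{p/2-1})$ | $\Theta(T^{-p/2})$ |
| $\mathcal P_3$ (also Lipschitz Hessians) | $\Theta(T^{p/3-1})$ | $\Theta(T^{-2p/3})$ |
| $\mathcal P_4$ (also Lipschitz third derivatives) | $\Theta(T^{p/4-1})$ | $\Theta(T^{-3p/4})$ |
| Quadratic problems in $\mathcal P_2$ | $\mathcal O(T^{-1})$ | $\mathcal O(T^{-p})$ |

**(iii)** The lower bounds are attained from rest by $\mathcal C^\infty$ problems that depend on $T$ and have dimension $\mathcal O(\log T)$. Up to a factor $(\log T)^6$ they are attained in $\mathbb R^4\times\mathbb R^4$. Along a sequence of times, one fixed problem on $\ell^2\times\ell^2$ attains them up to any prescribed factor tending to zero.

**(iv)** If $q=\beta+1$ and the positive singular values of $K$ are at least $\sigma\in(0,1]$, then $\|\dot z(t)\|\le C\sigma^{-1/2}/t$ on $\mathcal P_2$. The power of $\sigma$ is sharp. Each fixed finite-dimensional problem therefore has velocity $\mathcal O(1/t)$, but the constant is not uniform, even in a fixed dimension.

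The bursts come from differentiating the extrapolation, which gives (2) the non-symmetric mass operator $\mathrm{Id}+\theta t\gamma(t)S$, where $S(x,y)=(K^*y,-Kx)$. If $S=0$, the fast motion resembles a convex gradient flow, whose speed decreases. If the skew part dominates, the fast motion is nearly Hamiltonian, with the gap as its energy. We pass this energy through stiffer and stiffer terms with little loss.

The design is inspired by the cascades in the fluid models of Katz and Pavlović [9] and Tao [14]. In particular, we borrow Tao's idea of delaying each transfer until the preceding one is essentially complete.

### 1.3 Paper Organization

Section 2 gives a first-order form of (2) and defines the problem classes. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 combines them and treats particular cases. Section 6 concludes. Two standard facts are recorded in the appendices.

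## 2 Preliminaries

### 2.1 A First-Order Form of the System

Fix a saddle point $z^*=(x^*,y^*)$ and let $F(z):=\mathcal L(x,y^*)-\mathcal L(x^*,y)$ be the primal-dual gap. It is convex and nonnegative, and $F(z^*)=0$. We use the logarithmic time $s=\log t$ and write
$$D=\frac{d}{ds}=t\frac d{dt},\quad p=\beta+2,\quad a=\alpha-1,\quad \mu(t)=t\gamma(t),\quad c(t)=\frac{t^p}{\mu(t)}-(q+1).$$

By (H₁), $c$ is positive and nondecreasing, and $\mu\le t^p$. The function $c$ is constant if $q=\beta+1$ and grows like a positive power of $t$ otherwise. The function $t^p\epsilon$ is integrable in $s$. Since $\epsilon$ is nonincreasing, $t^p\epsilon(t)$ is at most a constant times $\int_{t/2}^t\tau^{p-1}\epsilon(\tau)\,d\tau$, so it tends to zero.

The operator $S$ is skew-adjoint, and
$$G=\nabla F(z)+\epsilon z+S(z-z^*+\theta Dz).$$
Multiplying (2) by $t^2$ gives
$$D^2z+aDz+t^pG+\mu DG=0.\tag{4}$$
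Set $h:=\mu G$, $u:=Dz+h$ and $\mathcal R:=(\mathrm{Id}+\theta\mu S)^{-1}$. Then (4) becomes
$$\begin{cases}Dz=-\mu\mathcal R\nabla F(z)+\mathcal R(u-\mu\epsilon z)-\theta^{-1}(\mathrm{Id}-\mathcal R)(z-z^*),\\ Du=-cu+(c-a)Dz.\end{cases}\tag{5}$$
Skew-adjointness gives $\|v\|^2=\|\mathcal Rv\|^2+\|v-\mathcal Rv\|^2$ for all $v$. Hence $\|\mathcal R\|\le1$ and $\|\mathrm{Id}-\mathcal R\|\le1$.

A *trajectory* is a $\mathcal C^1$ solution of (5). It exists globally and is determined by $z(t_0)$ and $\dot z(t_0)$. It solves (2) classically when $f,g\in\mathcal C^2$ (Appendix A).

### 2.2 Problem Classes

**Definition 2.1** Let $r\ge2$ be an integer and let $L,R>0$. An *instance* of $\mathcal P_r=\mathcal P_r(L,R)$ is a problem satisfying (H₀), together with initial data, such that:

- $f,g\in\mathcal C^{r-1}$, and their derivatives of orders $1,\dots,r-1$ are $L$-Lipschitz;
- $\|K\|\le L$;
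- $\|z(t_0)\|\le R$, $\|\dot z(t_0)\|\le R$, and $\|z^*\|\le R$ for some saddle point $z^*$.

The size of the bursts will be measured by
$$B_r(t):=\mu(t)\,t^{-p+p/r}.\tag{6}$$
Thus $B_2(t)=\gamma(t)/\sqrt{\beta(t)}$, and $B_r(t)=\gamma t^{p/r}$ when $q=\beta+1$.

The positive constants $C$, $\kappa$ and $T_0$ depend only on $r,L,R$ and the data in (H₁). They do not depend on the instance or its dimension, and $C$ may change from line to line.

## 3 Asymptotic Analysis

### 3.1 Case $0\le q\le\beta+1$

The first lemma is a variant of [18, Theorem 3.1]. We prove it because we need uniform constants under (H₁).

**Lemma 3.1** *Assume (H₁). For every instance of $\mathcal P_2$ and all $t\ge t_0$,*
$$\|z\|+\|u\|+t^pF(z)\le C,\qquad \int_{\log t_0}^{+\infty}\big(\|u\|^2+\|h\|^2+\|Dz\|^2\big)\,ds\le C.$$

*Proof* Put $\nu=\theta-1/a\in(0,\theta)$, $v=z-z^*+u/a$ and $\hat z=z-z^*+\theta Dz$. By (5),
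$$Dv=-\frac ca h,\qquad Du=-au+(a-c)h,\qquad \hat z=v+\nu u-\theta h.$$
Let $F_\epsilon=F(z)+\frac\epsilon2\|z\|^2$. Convexity, $\langle S\hat z,\hat z\rangle=0$ and $D\epsilon\le0$ give
$$\langle G,\hat z\rangle\ge F_\epsilon+\theta DF_\epsilon-\frac\epsilon2\|z^*\|^2.$$

Let $c_\infty=\lim c\in(0,+\infty]$ and $k_0=\nu\min\{1,c_\infty/a\}$, and define
$$\mathcal E=\theta c\mu F_\epsilon+\frac a2\|v\|^2+\frac{k_0}2\|u\|^2.$$
The preceding relations yield
$$D\mathcal E\le\big(\theta D(c\mu)-c\mu\big)F_\epsilon+\frac{c\mu\epsilon}2\|z^*\|^2-Q,\tag{7}$$
where
$$Q=k_0a\|u\|^2+c\theta\|h\|^2-\big(c\nu+k_0(a-c)\big)\langle u,h\rangle.$$

If $c_\infty\ge a$, then $c\ge a$ from some time $t_1$ on. The mixed coefficient equals $\nu a$, and $(\nu a)^2\le k_0a\cdot c\theta$ for $t\ge t_1$. If $c_\infty<a$, then $c$ is constant and we take $t_1=t_0$. In this case $k_0a=\nu c$ and the mixed coefficient lies in $(0,2\nu c)$. In both cases $Q\ge(\|u\|^2+\|h\|^2)/C$ for $t\ge t_1$.

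Next, $D(c\mu)=pc\mu+(q+1)(p-q-1)\mu$ and $\theta p\le1$. The first term on the right of (7) is therefore at most $(q+1)(p-q-1)c^{-1}\mathcal E$. This coefficient is integrable in $s$, and so is $c\mu\epsilon\le t^p\epsilon$.

Apply Gronwall's lemma to (5) on $[t_0,t_1]$, and to (7) afterwards. This bounds $\mathcal E$ and $\int(\|u\|^2+\|h\|^2)\,ds$. Finally, $c\mu\ge t^p/C$ and $Dz=u-h$. ∎

**Theorem 3.1** *Assume (H₁). Every instance of $\mathcal P_2$ satisfies $t\|\dot z(t)\|\le C(1+B_2(t))$ for all $t\ge t_0$.*

*Proof* By Lemma 3.1, $\|\nabla F(z)\|^2\le2LF(z)\le Ct^{-p}$. Insert this in the first equation of (5), whose remaining terms are bounded. ∎

### 3.2 Case $q=\beta+1$

**Theorem 3.2** *Assume (H₁) with $q=\beta+1$. The following estimates hold for all $t\ge t_0$.*

**(i) (Higher Smoothness)** *For $r\in\{3,4\}$, every instance of $\mathcal P_r$ satisfies $t\|\dot z(t)\|\le Ct^{p/r}$.*

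**(ii) (Quadratic Problems)** *Every instance of $\mathcal P_2$ with quadratic $f$ and $g$ satisfies $t\|\dot z(t)\|\le C$.*

**(iii) (Closed Range)** *If an instance of $\mathcal P_2$ satisfies $\|Sv\|\ge\sigma\|v\|$ on $(\ker S)^\perp$, with $0<\sigma\le1$, then $t\|\dot z(t)\|\le C\sigma^{-1/2}$.*

*Proof* Here $\mu=\gamma t^p$ and $c$ is constant. Put $\xi=Dz$ and $\varrho=Du-ph-\mu D(\epsilon z)$. The functions $\mu\epsilon$ and $\mu|D\epsilon|$ are bounded and integrable in $s$. Lemma 3.1 therefore gives
$$\int_{\log t_0}^{+\infty}\big(\|\xi\|^2+\|\varrho\|^2\big)\,ds\le C.\tag{8}$$

*(i) and (ii).* Differentiating $u=\xi+h$ gives
$$D\xi+\mu\nabla^2F(z)\xi+\mu S(\xi+\theta D\xi)=\varrho.\tag{9}$$
The function $W=\mu\langle\nabla^2F(z)\xi,\xi\rangle\ge0$ is locally Lipschitz. Almost everywhere,
$$DW=pW+2\mu\langle\nabla^2F(z)\xi,D\xi\rangle+\mu\,\mathcal T,$$
where $\mathcal T(s)$ is the derivative of $s'\mapsto\langle\nabla^2F(z(s'))\xi(s),\xi(s)\rangle$ at $s'=s$.

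Take the inner product of (9) with $\xi+\theta D\xi$. The skew term vanishes, and Young's inequality gives
$$D\big(\|\xi\|^2+\theta W\big)+\theta\|D\xi\|^2+(2-\theta p)W\le C\big(\|\varrho\|^2+\|\xi\|^2\big)+\theta\mu|\mathcal T|.$$
Fix $t$ and take all integrals and maxima over $[\log t_0,\log t]$. Let $m=\max\|\xi\|$ and $\mathcal I=\int\mu|\mathcal T|\,ds$. By (8),
$$\max W+\int\|D\xi\|^2ds\le C(1+\mathcal I).$$
Since $m^2\le\|\xi(\log t_0)\|^2+2\int\|\xi\|\,\|D\xi\|\,ds$, the Cauchy–Schwarz inequality and (8) give
$$m^4\le C(1+\mathcal I).\tag{10}$$

For quadratic data $\mathcal I=0$, which proves (ii).

For $r=3$ we have $|\mathcal T|\le L\|\xi\|^3$, so $\mathcal I\le C\mu(t)m$ by (8). Then (10) gives $m\le C\mu(t)^{1/3}$.

For $r=4$, the function $\lambda\mapsto\langle\nabla^2F(z+\lambda\xi)\xi,\xi\rangle$ is nonnegative on $\mathbb R$. Its derivative is $L\|\xi\|^4$-Lipschitz and equals $\mathcal T$ at $0$. Minimizing its quadratic Taylor majorant gives Glaeser's inequality [6], $\mathcal T^2\le2L\|\xi\|^4W/\mu$. Hence $\mathcal I\le C\sqrt{\mu(t)(1+\mathcal I)}$, so $\mathcal I\le C\mu(t)$. Now (10) gives $m\le C\mu(t)^{1/4}$.

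*(iii).* Let $\Pi$ be the orthogonal projection onto $(\ker S)^\perp$. It commutes with $\mathcal R$, and $\|\mathcal R\Pi\|\le\min\{1,(\theta\mu\sigma)^{-1}\}$. By (5),
$$\xi+\theta^{-1}(z-z^*)=\mathcal R\big(u-\mu\epsilon z+\theta^{-1}(z-z^*)-\mu\nabla F(z)\big).$$
The argument of $\mathcal R$ has norm at most $C\sqrt\mu$. Therefore
$$\|\Pi\xi+\theta^{-1}\Pi(z-z^*)\|\le C\min\Big\{\sqrt\mu,\ \frac1{\sigma\sqrt\mu}\Big\}\le\frac C{\sqrt\sigma}.\tag{11}$$
In particular $\|\Pi\xi\|\le C\sigma^{-1/2}$. Integrating $D(t^{1/\theta}\Pi(z-z^*))$ and using $1/\theta>p/2$, we also get $\|\Pi(z-z^*)\|\le C/(\sigma\sqrt\mu)$. By (11), $\mu\|\Pi\xi\|^2\le C\sigma^{-2}$.

The remaining component $\xi_0=(\mathrm{Id}-\Pi)\xi=(\mathrm{Id}-\Pi)(u-\mu\nabla F(z)-\mu\epsilon z)$ is locally Lipschitz. Almost everywhere, $D\xi_0=(\mathrm{Id}-\Pi)(\varrho-\mu\chi)$, where $\chi=D(\nabla F(z))$. Cocoercivity of $\nabla F$ gives $\langle\chi,\xi\rangle\ge\|\chi\|^2/L$, whence
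$$-\langle\chi,\xi_0\rangle\le-\frac{\|\chi\|^2}L+\|\chi\|\,\|\Pi\xi\|\le\frac L4\|\Pi\xi\|^2.$$
Thus $D\|\xi_0\|^2\le\|\varrho\|^2+\|\xi\|^2+C\sigma^{-2}$. By (8), for $s'\le s$,
$$\|\xi_0(s)\|^2\le\|\xi_0(s')\|^2+C+C(s-s')\sigma^{-2}.$$
If $s\le\log t_0+\sigma$, take $s'=\log t_0$. Otherwise average over $s'\in[s-\sigma,s]$ and use (8). In both cases $\|\xi_0(s)\|^2\le C/\sigma$. ∎

**Remark 3.1** Both test problems in [18, Section 5] are quadratic. Part (ii) shows that, for $q=\beta+1$ and under (H₁), no quadratic test can display the bursts constructed below.

## 4 Velocity Bursts

In this section $r\ge2$ is any integer and (H₁) is assumed. Fix a convex function $\phi\in\mathcal C^\infty(\mathbb R)$ with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[1,+\infty)$. Its derivatives of positive order are bounded, and
$$0\le\phi'\le1,\qquad \ell-1\le\phi(\ell)\le\ell\phi'(\ell).\tag{12}$$

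### 4.1 Reduction to a Nearly Hamiltonian System

We use variables $Y_0\in\mathbb R$ and $Z=(Z_1,\dots,Z_n)$, with $Z_j=(X_j,Y_j)\in\mathbb R^2$. Let $\nabla_j$ be the gradient in $Z_j$, and let $J(X,Y)=(-Y,X)$.

**Definition 4.1** A *model of size* $\rho\ge1$ consists of numbers $\sigma_1,\dots,\sigma_n\in[1,\rho]$ and a convex $\mathcal C^\infty$ function $\Phi(Y_0,Z)\ge0$ such that
$$0\le\partial_{Y_0}\Phi\le1,\qquad\Phi(Y_0,0)=0\ \text{ for }Y_0\le0,\qquad\|\Phi^{(k)}\|\le\rho^k\ \text{ for }2\le k\le r.$$
Its *Hamiltonian field* is $H_j:=\sigma_j^{-1}J\nabla_j\Phi$.

The next lemma embeds a model in (2), where it stays at rest until a prescribed time $T$.

**Lemma 4.1** *There are $\kappa>0$ and $T_0$ such that the following hold for every $T\ge T_0$.*

*(i) Some instance of $\mathcal P_r$ on $\mathbb R\times\mathbb R$ satisfies $T\|\dot z(T)\|\ge\kappa$.*

*(ii) Let $0<\delta\le1$, and take a model of size $\rho\le\kappa\delta^{3/2}B_r(T)$. One can associate with it an instance of $\mathcal P_r$ on $\mathbb R^{2n+2}\times\mathbb R^{2n+2}$ and a $\mathcal C^1$ curve $(Y_0(\tau),Z(\tau))$, $0\le\tau\le40$, starting at the origin, such that*
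$$|Y_0'-1|\le\delta,\qquad|Z_j'-H_j|\le\frac{|H_j|}{\sigma_j}+\delta\int_0^\tau|H_j|,\tag{13}$$
$$\max_{T\le t\le2T}t\|\dot z(t)\|\ge\kappa\sqrt\delta\max_{0\le\tau\le40}\|Z'(\tau)\|.\tag{14}$$
*Here $H_j$ is evaluated along the curve.*

*(iii) Fix $T$, $\delta$ and the $\sigma_j$. If $\Phi$ is replaced by another such function with the same gradient along the curve on $[0,\bar\tau]$, then the curve is unchanged on $[0,\bar\tau]$.*

*In all these instances $z(t_0)=\dot z(t_0)=0$. Moreover, $f=g$ is $\mathcal C^\infty$ and nonnegative, and it vanishes at $x^*=y^*$.*

*Proof* **Step 1: two reductions.** Replace $f,g$ by $A^2f(\cdot/A)$ and $A^2g(\cdot/A)$. This multiplies the saddle points and the trajectory from zero data by $A$, and the $k$-th derivatives by $A^{2-k}$. Since $L$ is arbitrary, we may assume $R=4$.

Suppose that $f\ge0$ is convex, $S_0$ is a skew matrix, $f(\zeta^*)=0$ and $S_0\zeta^*=0$. Take $g=f$ and $K=-S_0$. Then $(\zeta^*,\zeta^*)$ is a saddle point, $F(x,y)=f(x)+f(y)$, and $S(x,y)=(S_0y,S_0x)$. By uniqueness, the trajectory from zero data is $(\zeta,\zeta)$, where $\zeta$ solves (5) with $(f,S_0,\zeta^*)$ in place of $(F,S,z^*)$. It remains to construct $f$ and $S_0$.

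**Step 2: a slow ramp.** Let $\bar w$ solve
$$D^2\bar w+aD\bar w+t^p\epsilon\bar w+\mu D(\epsilon\bar w)=t^p,\qquad\bar w(t_0)=D\bar w(t_0)=0.$$
The function $\hat w=t^{-p}\bar w$ satisfies $(D+p)(D+p+a)\hat w+o(1)D\hat w+o(1)\hat w=1$. By Lemma B.1,
$$t^{-p}\bar w\to\frac1{p(p+a)},\qquad t^{-p}D\bar w\to\frac1{p+a}.$$
Put $w_T=T^{-p}\bar w(T)$ and $v_T=T^{-p}D\bar w(T)$. For all large $T$,
$$0<w_T=\max_{[t_0,T]}T^{-p}\bar w\le\frac12,\qquad\frac1{2(p+a)}\le v_T\le1.$$
By (4), the trajectory for $f(w)=T^{-p}\phi(2-w)$ and $S_0=0$ equals $T^{-p}\bar w$ on $[t_0,T]$. This proves (i).

**Step 3: the instance.** Let $\eta=\delta/C_1$, where the large constant $C_1$ is fixed in Step 4. Define a time unit and a length unit by
$$s_T=\eta\,\mu(T)T^{-p}\le\eta,\qquad d_T=\sqrt\eta\,s_T.$$
For $\zeta=(w,\tilde w,\zeta_1,\dots,\zeta_n)\in\mathbb R^{2n+2}$, put
$$Y_0=\frac{w-\tilde w-w_T}{s_Tv_T},\qquad Z_j=\frac{\zeta_j}{d_T},\qquad f(\zeta)=T^{-p}\big[\phi(2-w)+\eta^2\Phi(Y_0,Z)\big].$$
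Let $S_0$ vanish on $(w,\tilde w)$ and act on $\zeta_j$ as $\sigma_jJ/(\theta\mu(T))$.

The point $\zeta^*=(2,2,0,\dots,0)$ has the properties required in Step 1, and $\|(\zeta^*,\zeta^*)\|=4$. For $2\le k\le r$,
$$\|f^{(k)}\|\le T^{-p}\big[C+(C\rho/d_T)^k\big],\qquad \rho/d_T\le\kappa C_1^{3/2}T^{p/r},\qquad\|K\|\le\kappa/\theta.$$
So the instance lies in $\mathcal P_r$ once $\kappa$ is small and $T_0$ is large, independently of $\delta$ and of the model.

On $[t_0,T]$ the trajectory is $(T^{-p}\bar w,0,\dots,0)$. Indeed, along this curve $Y_0\le0$ and $Z=0$, so $\Phi$ is at its minimum and $\nabla\Phi=0$.

**Step 4: the motion after time $T$.** Put $t=Te^{s_T\tau}$ for $0\le\tau\le40$, so that $d/d\tau=s_TD$. Let $(Y_0,Z)$ be the coordinates of the trajectory. Assertion (iii) then follows from uniqueness.

For small $\eta$ we have
$$t\le2T,\qquad1\le\hat\mu:=\frac{\mu(t)}{\mu(T)}\le1+C\eta,\qquad(c(t)+a)s_T\le C\eta.\tag{15}$$

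Let $\zeta_0=(w,\tilde w)$, and let $u_0,u_1,\dots,u_n$ be the components of $u$ corresponding to $\zeta_0,\zeta_1,\dots,\zeta_n$. As long as $w\le1$,
$$D\zeta_0=u_0-\mu\epsilon\zeta_0+\mu T^{-p}(1,0)-\frac{\hat\mu\eta}{v_T}\,\partial_{Y_0}\Phi\,(1,-1).$$
The last term is $\mathcal O(\eta)$, and $|\zeta_0|+|u_0|\le C$ at $\tau=0$. By (5), (15) and Gronwall's lemma, $\zeta_0$ and $u_0$ vary by $\mathcal O(\eta)$. In particular, $w\le1$ persists. The functions $\mu\epsilon$ and $\mu T^{-p}$ also vary by $\mathcal O(\eta)$. Hence $D\zeta_0=(v_T,0)+\mathcal O(\eta)$, and $Y_0'=1+\mathcal O(\eta)$.

On block $j\ge1$, the operator $\mathcal R$ equals $\mathcal R_j=(\mathrm{Id}+\hat\mu\sigma_jJ)^{-1}$, and $\|\mathcal R_j\|\le1/\sigma_j$. Our units satisfy $s_T\mu T^{-p}\eta^2/d_T^2=\hat\mu$. So (5) gives
$$Z_j'=-\hat\mu\mathcal R_j\nabla_j\Phi+e_j=(\mathrm{Id}-\mathcal R_j)H_j+e_j,\qquad|e_j|\le\frac{s_T}{d_T}\big(|u_j|+C|\zeta_j|\big).$$
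Both $u_j$ and $\zeta_j$ vanish at $\tau=0$. The second equation of (5) then gives $|u_j|\le\max(c+a)\int_0^\tau|\zeta_j'|$, with the maximum taken over the present time interval. By (15), $|e_j|\le C\eta\int_0^\tau|Z_j'|$.

Since $|Z_j'|\le|H_j|+|e_j|$, Gronwall's lemma gives $|e_j|\le C\eta\int_0^\tau|H_j|$. A large $C_1$ now yields (13). Finally $D\zeta_j=\sqrt\eta\,Z_j'$, which gives (14) after decreasing $\kappa$ if necessary. ∎

### 4.2 A Cascade with Summable Losses

**Theorem 4.1** *Assume (H₁) and let $r\ge2$. For every $T\ge T_0$ there is an instance of $\mathcal P_r$ with $\mathcal C^\infty$ data, dimension at most $C\log T$ and $z(t_0)=\dot z(t_0)=0$, such that*
$$\max_{T\le t\le2T}t\|\dot z(t)\|\ge\frac{1+B_r(T)}C.$$

*Proof* **Step 1: the model.** Fix $M=100$ and $\delta=10^{-5}$. Let $n=N\ge2$, and put
$$b_j=2^{j-1}M,\qquad\sigma_j=\delta^{-1}2^{(N-j)/2},\qquad\rho_j=\sqrt{b_j\sigma_j}\qquad(1\le j\le N).$$
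Stage $j$ of the cascade will run at rate $b_j$, and $1/\sigma_j$ measures its friction. Note that $\sum1/\sigma_j\le4\delta$ and $\sum1/b_j\le2/M$. Define
$$\ell_1=Y_0+\rho_1X_1,\qquad\ell_j=\rho_{j-1}Y_{j-1}+\rho_jX_j-M-1\quad(2\le j\le N),\qquad\Phi=\sum_{j=1}^N\phi(\ell_j).$$
The $\rho_j$ increase geometrically to $\rho_N\le C2^{N/2}$. Hence this is a model of size $\rho=C2^{N/2}$.

Let $N$ be the largest integer with $\rho\le\kappa\delta^{3/2}B_r(T)$. If there is no such $N\ge2$, then $B_r(T)\le C$ and Lemma 4.1(i) proves the theorem. Otherwise $N\le C\log T$ and $2^{N/2}\ge(1+B_r(T))/C$.

Along the curve of Lemma 4.1(ii), put
$$\lambda_j=\phi'(\ell_j),\qquad I_j(\tau)=b_j\int_0^\tau\lambda_j,\qquad A_j(\tau)=\rho_j\int_0^\tau|H_j|,\qquad E=\Phi(Y_0,Z),$$
with $\lambda_{N+1}=I_{N+1}=0$. Then
$$\rho_jH_j=b_j(-\lambda_{j+1},\lambda_j),\qquad A_j\le I_j+\tfrac12I_{j+1},\qquad A_j'\le2b_j.$$
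Let $\tau^*$ be the first time at which $\tau=40$, or $I_j=2M$ for some $j$, or $I_N=M$. From now on we work on $[0,\tau^*]$, where $A_j\le3M$.

**Step 2: error bounds.** Integrating (13) gives $|Y_0-\tau|\le\frac12$ and
$$\big|\rho_jZ_j-(-\tfrac12I_{j+1},I_j)\big|\le41\delta\cdot3M\le\tfrac12.$$
Consequently,
$$\big|\ell_1-(\tau-\tfrac12I_2)\big|\le1,\qquad\big|\ell_j-(I_{j-1}-\tfrac12I_{j+1}-M-1)\big|\le1\quad(j\ge2).\tag{16}$$

The vector $\nabla_j\Phi$ is orthogonal to $H_j$ and has length $\sigma_j|H_j|$. So (13) also gives
$$|E'-\lambda_1|\le\delta\lambda_1+\sum_j\Big(|H_j|^2+\delta\sigma_j|H_j|\int_0^\tau|H_j|\Big)\le\delta\lambda_1+\sum_j\Big(\frac{2A_j'}{\sigma_j}+\frac{\delta A_jA_j'}{b_j}\Big).$$
Integrating from $E(0)=0$, we obtain
$$|E-I_1/M|\le2\delta+24M\delta+9M\delta\le\tfrac12.\tag{17}$$
This bound does not depend on $N$. It implies $E\le3$, so (12) gives
$$\ell_j\le4\ \text{ for all }j,\qquad E\le4\sum_j\lambda_j.\tag{18}$$

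**Step 3: the order of the transfers.** We prove three statements.

(a) *If $I_j(\tau)\le M$, then $I_{j+1}(\tau)=0$.* This is trivial for $j=N$. For $j<N$, (16) gives $\ell_{j+1}\le I_j-M\le0$ on $[0,\tau]$.

(b) *If $j<N$ and $I_{j+1}(\tau)\le M$, then $I_j(\tau)\le M+6$.* By (a), $I_{j+2}(\tau)=0$. So (16) and (18) give $I_j\le\ell_{j+1}+M+2\le M+6$.

(c) *For $j<N$, we have $\lambda_j=0$ whenever $I_{j+1}\ge M$, and $I_j\le M+6$ throughout.* The second assertion follows from the first and (b), because $I_j$ stops growing when $I_{j+1}$ reaches $M$. We argue by induction on $j$. If $I_2\ge M$, then $\ell_1\le41-M/2<0$ by (16). If $j\ge2$, $I_{j-1}\le M+6$ and $I_{j+1}\ge M$, then $\ell_j\le6-M/2<0$.

**Step 4: the cascade reaches its last stage.** By (c), no $I_j$ reaches $2M$. Suppose that $\tau^*=40$.

If $I_1(3)<M$, then $I_2=0$ on $[0,3]$ by (a), and $\lambda_1=1$ on $[2,3]$ by (16). This forces $I_1(3)\ge M$, a contradiction. So $I_1\ge M$ on $[3,40]$, and (17) and (18) give $\sum_j\lambda_j\ge\frac18$ there. But
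$$\int_0^{40}\sum_j\lambda_j=\sum_j\frac{I_j(40)}{b_j}\le4<\frac{37}8.$$
Hence $\tau^*<40$ and $I_N(\tau^*)=M$.

At time $\tau^*$, every $I_j$ is at least $M$ by (a). Thus $\lambda_j=0$ for $j<N$ by (c), and $\lambda_N\ge\frac18$ by (17) and (18). Since $A_N(\tau^*)=M\le b_N$, (13) gives
$$|Z_N'(\tau^*)|\ge\frac{(1-\delta)b_N/8-\delta M}{\rho_N}\ge\frac{b_N}{10\rho_N}=\frac1{10}\sqrt{\delta M2^{N-1}}.$$
The theorem follows from (14). ∎

**Remark 4.1** Take $q=\beta+1$, $r=2$ and $T$ large. The least positive singular value of $K$ in this example is $\sigma=\sigma_N/(\theta\mu(T))$, which has order $T^{-p}$. The quantity $t\|\dot z\|$ reaches order $T^{p/2}$, that is, order $\sigma^{-1/2}$. So Theorem 3.2(iii) is sharp.

We next place such examples at widely separated times, a device used for slowly converging flows in [12].

**Theorem 4.2** *Assume (H₁). Let $r\ge2$, and let $\omega(t)>0$ tend to zero. There is an instance of $\mathcal P_r$ on $\ell^2\times\ell^2$, with $z(t_0)=\dot z(t_0)=0$, such that*
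$$\limsup_{t\to+\infty}\frac{t\|\dot z(t)\|}{\omega(t)B_r(t)}=+\infty.$$

*Proof* Apply Theorem 4.1 to $\mathcal P_r(L,2^{-k}R)$ for $k\ge1$, and let $C_k$ be the resulting constant. Choose an admissible time $T_k\ge k$ such that $\omega\le1/(kC_k)$ on $[T_k,+\infty)$. Let $f_k$, $K_k$ and $(x_k^*,x_k^*)$ be the corresponding data and saddle point. On the Hilbert direct sum put $f(x)=g(x)=\sum_kf_k(x_k)$ and $K=\bigoplus_kK_k$.

The series converges because $0\le f_k(x_k)\le\frac L2\|x_k-x_k^*\|^2$. Taylor's formula in each block shows that $f\in\mathcal C^{r-1}$, with derivatives computed blockwise. These derivatives are $L$-Lipschitz. The block saddle points form a saddle point of norm at most $R$.

The $k$-th component of the trajectory is the trajectory of the $k$-th instance. So at some $t\in[T_k,2T_k]$ we have
$$t\|\dot z(t)\|\ge B_r(T_k)/C_k\ge k\,\omega(t)B_r(t)/C.\qquad∎$$

### 4.3 A Cascade in Fixed Dimension

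All stages can be placed in one plane if successive terms of $\Phi$ are turned by small angles. We choose their positions one at a time, in the manner of a resisting oracle [10].

**Theorem 4.3** *Assume (H₁) and let $r\ge2$. For every $T\ge T_0$ there is an instance of $\mathcal P_r$ on $\mathbb R^4\times\mathbb R^4$, with $\mathcal C^\infty$ data and $z(t_0)=\dot z(t_0)=0$, such that*
$$\max_{T\le t\le2T}t\|\dot z(t)\|\ge\frac{B_r(T)}{C(\log T)^6}.$$

*Proof* Let $\Gamma$ be a large absolute constant. In this proof the constants in $\mathcal O(\cdot)$ are absolute and independent of $\Gamma$. Take $n=1$, write $Z=(X,Y)$, and for $N\ge2$ put
$$\sigma_1=\frac1\delta=\Gamma N^2,\qquad\rho_0=\sqrt{100N\sigma_1},\qquad\psi_i=2^i\rho_0\Big(X+\frac iNY\Big)\quad(1\le i\le N).$$
Let $\ell_1=Y_0+\psi_1$ and $\ell_j=\psi_j-m_j$ for $j\ge2$, with offsets $m_j\ge0$ to be chosen. For any such offsets, each $\Phi_k=\sum_{j\le k}\phi(\ell_j)$ is a model of size $\rho=C2^N\rho_0$.

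Choose the largest $N$ with $\rho\le\kappa\delta^{3/2}B_r(T)$. If there is no such $N\ge2$, Lemma 4.1(i) suffices, after adding idle coordinates. Otherwise $N\le C\log T$ and $\rho\ge\delta^{3/2}B_r(T)/C$.

Along the curve of $\Phi_k$, write $E=\Phi_k(Y_0,Z)$, $\lambda_j=\phi'(\ell_j)$ and $\Lambda=\sum_{j\le k}2^j\lambda_j$. Then $H_1=\delta\rho_0\sum_j2^j\lambda_j(-j/N,1)$, so $\delta\rho_0\Lambda\le|H_1|\le\sqrt2\,\delta\rho_0\Lambda$. From (13),
$$\Big|\frac{\psi_i'}{100\cdot2^i}-\sum_{j\le k}(i-j)2^j\lambda_j\Big|\le\frac2{\Gamma N}\Big(\Lambda+\int_0^\tau\Lambda\Big)\qquad(1\le i\le N).\tag{19}$$

We construct the offsets and times $\tau_1\le\dots\le\tau_N$ so that the curve of $\Phi_k$ has the following properties:

- $\ell_j(\tau_k)\le0$ for $j<k$, and $|E(\tau_k)-2|\le\frac12$;
- $\psi_i$ is nondecreasing on $[0,\tau_k]$ for $i>k$.

**Initial step.** For $\Phi_1$ we have $\Lambda\le2$, so (13) and (19) give $\ell_1'=1+\mathcal O(1/\Gamma)$. Thus $E$ reaches $2$ at some time $\tau_1\le4$. Up to that time $\Lambda$ is nondecreasing, so $\int_0^\tau\Lambda\le4\Lambda\le8$. Then (19) gives $\psi_i'\ge0$ for $i>1$.

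**Step from $k$ to $k+1$.** Put $m_{k+1}=\psi_{k+1}(\tau_k)\ge0$. Then $\ell_{k+1}\le0$ on $[0,\tau_k]$. By Lemma 4.1(iii), passing to $\Phi_{k+1}$ does not change the curve there.

Let $[\tau_k,\tau_{k+1}]$ be the maximal interval of length at most $4^{-k}$ on which
$$\ell_k\ge0,\qquad1\le E\le3,\qquad\ell_j\le0\quad(j<k).$$
These conditions hold at $\tau_k$. On this interval only $\lambda_k$ and $\lambda_{k+1}$ can be nonzero. By (12), all $\ell_j\le4$ and $\lambda:=\lambda_k+\lambda_{k+1}\ge\frac14$. Hence $\frac12\le\Lambda\le3\cdot2^k$, and
$$\int_0^\tau\Lambda\le8+3\sum_{j\ge1}2^{-j}=11\le22\Lambda.$$
The right side of (19) is therefore at most $46\Lambda/(\Gamma N)$. It follows that $\psi_i'>0$ for $i>k+1$. Since $Y_0'\le2$, it also follows that $\ell_j'<0$ for $j<k$.

With $b_k=200\cdot4^k$, (19) further gives
$$\psi_{k+1}'=b_k\lambda_k+\mathcal O\Big(\frac{b_k\lambda}{\Gamma N}\Big),\qquad\psi_k'=-b_k\lambda_{k+1}+\mathcal O\Big(\frac{b_k\lambda}{\Gamma N}\Big).$$
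For $k=1$, the extra term in $\ell_1'$ satisfies $Y_0'\le b_1\lambda/100$. So in all cases $(\ell_{k+1}-\ell_k)'\ge b_k\lambda/2$. This difference starts at or above $-4$ and stays at or below $4$. Hence $\int_{\tau_k}^{\tau_{k+1}}b_k\lambda\le16$, and $\tau_{k+1}-\tau_k\le64/b_k<4^{-k}$.

In $E'=\lambda_k\ell_k'+\lambda_{k+1}\ell_{k+1}'$ the leading terms cancel. Thus $E$ varies by $\mathcal O(1/(\Gamma N))$ during this step. When $k=1$ there is an additional change of at most $2\cdot16/b_1=1/25$. Summing over the steps made so far gives $|E-2|\le\frac1{25}+\mathcal O(1/\Gamma)\le\frac12$.

Only the condition $\ell_k\ge0$ can therefore end the interval. So $\ell_k(\tau_{k+1})=0$, which closes the induction.

**Final estimate.** At time $\tau_N<5$ we have $\lambda_N\ge\frac14$, and so $|H_1|\ge\delta2^N\rho_0/4$. Also $\int_0^{\tau_N}|H_1|\le16\delta\rho_0$. By (13), $|Z'(\tau_N)|\ge\delta\rho/C$. Now (14) gives
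$$\max_{T\le t\le2T}t\|\dot z(t)\|\ge\frac{\delta^{3/2}\rho}C\ge\frac{\delta^3B_r(T)}C\ge\frac{B_r(T)}{C(\log T)^6}.\qquad∎$$

## 5 Sharp Rates

### 5.1 Matching Bounds

Let $V_r(T)$ and $\mathcal G_r(T)$ be the suprema of $\|\dot z(t)\|$ and $\|G(t)\|$, respectively, over $t\in[T,2T]$ and over all instances of $\mathcal P_r$.

**Theorem 5.1** *Assume (H₁). Suppose that $r=2$, or that $r\in\{3,4\}$ and $q=\beta+1$. Then, as $T\to+\infty$,*
$$V_r(T)=\Theta\Big(\frac{1+B_r(T)}T\Big).$$
*If moreover $q>\beta/2$, then*
$$\mathcal G_r(T)=\Theta\big((T^2\beta(T))^{-(1-1/r)}\big).$$
*Both statements remain true if only finite-dimensional instances with $\mathcal C^\infty$ data are allowed.*

*Proof* The first statement combines Theorems 3.1, 3.2(i) and 4.1. Under the hypotheses of the second, $B_r(T)\to+\infty$. Since $\mu G=u-t\dot z$ and $\|u\|\le C$, the quantity $\mathcal G_r(T)$ has the order $B_r(T)/\mu(T)=T^{-p+p/r}$. ∎

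**Corollary 5.1** *Assume (H₁).*

*(i) Every instance of $\mathcal P_2$ satisfies $\|\dot z(t)\|=\mathcal O(1/t)$ if and only if $q\le\beta/2$.*

*(ii) Let $q=\beta+1$ and $r\in\{2,3,4\}$. Every instance of $\mathcal P_r$ has bounded velocity if and only if $\beta\le r-2$.*

*Proof* Sufficiency follows from Section 3. For necessity, apply Theorem 4.2 with $\omega(t)=1/\log(1+t)$. ∎

**Remark 5.1** For $q=\beta+1$, the integral bound of Lemma 3.1 gives $\min_{[T,2T]}\|G\|\le CT^{-p}$ on all of $\mathcal P_2$. The smallest and largest residuals in a time window therefore obey different power laws in the worst case. During a burst, $\dot z$ and $\gamma(t)G$ are both much larger than $1/t$ and almost cancel, so the pointwise estimate in (3) does not detect it.

### 5.2 Particular Cases

In both cases below, $t_0=1$, $\alpha=19$ and $\epsilon(t)=t^{-8}$. The coefficients satisfy both (H₁) and the conditions of [18, Theorem 3.3].

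**Case 1:** $\beta(t)=t$, $\gamma(t)=t^2/6$, $\theta=2/15$.

These are the coefficients of the second numerical example in [18], and the gap is $\mathcal O(t^{-3})$. Under the smoothness assumed there, Theorem 5.1 gives $V_3(T)=\Theta(1)$ and $\mathcal G_3(T)=\Theta(T^{-2})$. The worst-case velocity does not decay at all. With only a Lipschitz bound on the gradients, it grows like $\sqrt T$.

**Case 2:** $\beta(t)=t^2$, $\gamma(t)=t^3/8$, $\theta=1/7$.

The gap is $\mathcal O(t^{-4})$, and $V_3(T)=\Theta(T^{1/3})$. By Theorem 4.3, the velocities of the instances of $\mathcal P_3$ on $\mathbb R^4\times\mathbb R^4$ have no common bound. By Theorem 4.2, one instance on $\ell^2\times\ell^2$ starts from rest, has a bounded trajectory, and satisfies $\limsup_{t\to+\infty}\|\dot z(t)\|=+\infty$.

## 6 Conclusion

Under (H₁), we have determined how far the estimates (3) can be turned into separate pointwise bounds for the velocity and the extrapolated residual.

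**(i)** With Lipschitz gradients, the velocity is uniformly $\mathcal O(1/t)$ exactly when $\gamma(t)=\mathcal O(\sqrt{\beta(t)})$. Stronger Hessian-driven damping increases the worst-case velocity in proportion to $\gamma(t)$.

**(ii)** For $q=\beta+1$ and $r=2,3,4$, the worst cases on $\mathcal P_r$ exceed the rates suggested by (3) by a factor of exact order $(t^2\beta(t))^{1/r}$.

**(iii)** For $q=\beta+1$, large bursts require both non-quadratic data and small positive singular values of the coupling.

The lower bounds hold for all $r\ge2$ and all $q$ allowed by (H₁). We have not determined the exact order for $r\ge5$ with $q=\beta+1$, or for $r\ge3$ with $\beta/2<q<\beta+1$. We also do not know whether a logarithmic loss is necessary in fixed dimension.

## Appendix A Existence and Uniqueness of Trajectories

Substitute the first equation of (5) into the second. The resulting vector field is continuous, and it is globally Lipschitz in $(z,u)$, uniformly on compact time intervals. It does not depend on the choice of $z^*$, because $\nabla F(z)-Sz^*=(\nabla f(x),\nabla g(y))$.

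The data $z(t_0)$ and $\dot z(t_0)$ determine $u(t_0)=t_0\dot z(t_0)+\mu(t_0)G(t_0)$. The Cauchy–Lipschitz theorem then gives a unique global $\mathcal C^1$ solution. If $f,g\in\mathcal C^2$, the vector field is $\mathcal C^1$. In that case $z\in\mathcal C^2$, and differentiating $u=Dz+\mu G$ recovers (2).

## Appendix B An Auxiliary Result

**Lemma B.1** *Let $A$ be a real matrix whose eigenvalues have negative real parts, let $b$ be a vector, and let $E(s)$ be a continuous matrix function tending to zero. Then every solution of $dv/ds=(A+E(s))v+b$ tends to $-A^{-1}b$.*

*Proof* Choose a positive definite $P$ with $A^\top P+PA=-\mathrm{Id}$. Put $\tilde v=v+A^{-1}b$ and $U=\langle P\tilde v,\tilde v\rangle$. For large $s$ we have $dU/ds\le-\frac12\|\tilde v\|^2+o(1)\le-U/(2\|P\|)+o(1)$. Hence $U\to0$. ∎
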